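# Tree Slicing for Entropy Partial Transport: Diamonds Are the Only Obstruction in Doubling Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-sliced transport replaces a ground metric by random tree metrics. Its best possible accuracy on a space $X$ is the stochastic tree distortion $D(X)$. This quantity can be bounded or of order $\log|X|$, even for subsets of the plane. We determine the geometric reason for the difference. We define a *diamond constant* $\Diamond(X)$, which measures how deeply routes in $X$ can split and rejoin without becoming longer, and prove that
$$\tfrac12\,\Diamond(X)\le D(X)\le C\kappa^2\,\Diamond(X)\log(2\Diamond(X))$$
for every finite metric space of doubling dimension $\kappa$. Hence a doubling space admits constant-factor tree slicing if and only if it does not contain almost geodesic diamonds of every depth. The proof also gives a polynomial-time tree sampler whose distortion is within a factor $O(\kappa^2\log(2D(X)))$ of the optimum for the given data, whatever the number of points.

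## 1 Introduction

Optimal transport is easy to compute on a tree. This motivated the tree-sliced Wasserstein distance [18] and its extension by Le and Nguyen [17] to *entropy partial transport* (EPT) between measures of different masses. Data rarely come with a tree, so both methods average over trees sampled from the support points. Le and Nguyen leave open how to sample good trees.

The worst case is understood. Every $n$-point metric is approximated by random dominating trees with expected distortion $O(\log n)$ [9]. This order is attained by expanders [2], by the planar grid [1], and by diamond graphs [13]. Constant distortion is known for several special classes [4, 10, 13, 19]. These results do not say what makes a given point cloud easy or hard. Dimension alone does not decide it, since the grid and the circle both lie in the plane.

We answer this question for spaces of bounded doubling dimension. They include all subsets of a fixed Euclidean space, and thus the low-dimensional supports, such as persistence diagrams, for which [17] uses partition-based trees. There are three contributions.

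- We introduce the diamond constant and show that it determines the best distortion of sampled trees, up to its own logarithm and a polynomial in the dimension.
- We deduce a characterization by forbidden configurations. In a doubling space, almost geodesic diamonds of unbounded depth are the only obstruction to constant-factor tree slicing.
- We give a polynomial-time sampler that is nearly optimal on every instance. In fixed dimension, it achieves a constant factor for EPT whenever any distribution over dominating trees does.

## 2 Preliminaries

Unless stated otherwise, $(X,d)$ is a finite metric space with $n\ge2$ points. Balls are closed. The letter $C$ and the symbol $\lesssim$ refer to universal constants. Algorithmic statements assume rational distances.

The *doubling dimension* is the least $\kappa\ge1$ such that every ball is covered by $2^\kappa$ balls of half its radius. For $R\ge r$, an $r$-separated subset of a ball of radius $R$ then has at most $(CR/r)^\kappa$ points. The same bound holds for any metric within a factor $2$ of $d$.

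A *dominating tree* is a tree $T$ with nonnegative edge lengths whose vertices include $X$ and which satisfies $d_T\ge d$ on $X$. The *stochastic tree distortion* $D(X)$ is the infimum of all $A$ for which some random dominating tree satisfies
$$\mathbb E\,d_T(x,y)\le A\,d(x,y)\qquad(x,y\in X).\tag{1}$$

Fix $b>0$ and weights $w_1,w_2\ge0$. The EPT cost of [17] with ground cost $c$ is
$$\mathcal W_{c,m}(\mu,\nu)=\min_\pi\Big[\int w_1\,d(\mu-\pi_1)+\int w_2\,d(\nu-\pi_2)+b\int c\,d\pi\Big],$$
where $\pi$ has mass $m$ and marginals $\pi_1\le\mu$, $\pi_2\le\nu$. Condition (1) is equivalent to
$$\mathcal W_{d,m}(\mu,\nu)\le\mathbb E\,\mathcal W_{d_T,m}(\mu,\nu)\le A\,\mathcal W_{d,m}(\mu,\nu)\quad\text{for all }\mu,\nu,m.\tag{2}$$
For one direction, use a $d$-optimal plan in every tree, as in [3]. For the other, take two Dirac masses and $m=1$. Thus $D(X)$ is exactly the best factor that slicing by dominating trees can guarantee.

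A *chain* is a finite sequence of points in which consecutive points are distinct. Its *steps* are the consecutive pairs, counted with multiplicity. The first point of a step $e$ is written $e^-$.

## 3 Diamonds and Optimal Tree Sampling

**Definition 3.1 (diamond).** Diamonds are finite objects defined recursively. A diamond $P$ has two distinct *ends* in $X$, one of which is its *base* $o(P)$. Its *size* $|P|$ is the distance between the ends. It has two *sides*, each a chain joining the ends. Every step of a side is either *bare* or carries a diamond, called a *child* of $P$, whose ends are the two points of that step. We require:

- **(D1)** every child $P'$ satisfies $|P'|\le|P|/4$ and $d(o(P),o(P'))\le3|P|$;
- **(D2)** children $P',P''$ on different sides satisfy $d(o(P'),o(P''))>4(|P'|+|P''|)$.

A diamond may be arbitrarily thin. Its sides need only be apart at the scale of its children.

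Define the *volume* and the *cycle content* of a diamond by
$$\operatorname{vol}(P)=\frac12\sum_{e\text{ bare}}d(e)+\frac12\sum_{P'\text{ child}}\operatorname{vol}(P'),\qquad \operatorname{cyc}(P)=|P|+\frac12\sum_{P'\text{ child}}\operatorname{cyc}(P'),$$
where the sums run over both sides. To interpret them, cross $P$ by choosing a random side of each diamond encountered. Then $\operatorname{vol}(P)\ge|P|$ is the expected length of the route, and $\operatorname{cyc}(P)$ is the expected total size of the diamonds encountered. The *diamond constant* is
$$\Diamond(X)=\sup_P\frac{\operatorname{cyc}(P)}{\operatorname{vol}(P)}.$$
A diamond whose sides are single bare steps shows that $\Diamond(X)\ge1$.

**Theorem 3.2 (main theorem).** *Every finite metric space of doubling dimension $\kappa$ satisfies*
$$\tfrac12\,\Diamond(X)\le D(X)\le C\kappa^2\,\Diamond(X)\log(2\Diamond(X)).$$
*A random dominating tree achieving the upper bound can be sampled in expected polynomial time.*

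The theorem follows from the three propositions below; see §A.4 of the Supplementary.

The obstruction can always be taken almost geodesic. Give $P$ depth $0$, its children depth $1$, and so on. Put
$$S_k(P)=2^{-k}\sum_{P'\text{ of depth }k}|P'|,\qquad N_k(P)=\sum_{i=0}^{k-1}2^{-i-1}\sum_{P'\text{ of depth }i}\ \sum_{e\text{ bare in }P'}d(e).$$
Call $P$ *$k$-perfect* if $S_k(P)+2N_k(P)<(1+1/k)|P|$. In that case the random route, resolved to depth $k$, has expected length below $(1+1/k)|P|$, and less than $|P|/k$ of this length is bare.

For an infinite space, define $D$ and $\Diamond$ as suprema over finite subsets.

**Corollary 3.3 (forbidden configurations).** *A doubling metric space $X$ has $D(X)<\infty$ if and only if, for some $k\ge1$, it contains no $k$-perfect diamond. If it contains one, then $D(X)\ge(k-1)/4$. If it contains none, then $D(X)\lesssim\kappa^2k^2\log(2k)$.*

The proof is in §A.5.

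### 3.1 A Lower Bound in Every Tree

Let $\operatorname{vol}_T(P)$ be the volume of $P$ when bare steps, at all depths, are measured with $d_T$.

**Proposition 3.4.** *Every diamond $P$ and every dominating tree $T$ satisfy $\operatorname{vol}_T(P)\ge\operatorname{cyc}(P)/2$.*

The proof is in §A.1. It needs no assumption on the dimension.

### 3.2 An Equivalent Metric with Few Geodesics

Given a metric $\rho$ on $X$, write $\|e\|$ for the $\rho$-length of a step and $\operatorname{len}(\gamma)$ for the $\rho$-length of a chain. A *strand* is a chain, possibly a single point, in which every contiguous subchain has length at most twice the $\rho$-distance between its ends. A strand $\Gamma$ *touches* a step $e$ if $\rho(e^-,\Gamma)\le20\|e\|$.

An *$\eta$-strand system* consists of a metric $\rho$ with $d/2\le\rho\le d$ and, for each ordered pair $s\ne t$, a random strand $\Gamma_{st}\subset B_\rho(s,2\rho(s,t))$ with the following property.

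> **(S)** Let $\gamma$ be a chain from $s$ to $t$ with $\operatorname{len}(\gamma)\le(1+\eta)\rho(s,t)$ and all steps of length at most $\rho(s,t)/8$. Then the steps of $\gamma$ that $\Gamma_{st}$ touches with probability at least $\eta$ have total length at least $3\eta\rho(s,t)$.

Thus one random strand follows a definite portion of every almost geodesic from $s$ to $t$, however small its steps are.

**Proposition 3.5.** *For every integer $K\ge\Diamond(X)$ there is a $\frac1{50K}$-strand system. Given any positive integer $K$, an algorithm polynomial in $K$ and the input size either returns such a system or correctly reports that $\Diamond(X)>K$.*

The proof is in §A.2. Whenever two almost geodesics stay apart, we join them into a diamond and slightly shorten the distance between their ends. The bound on $\Diamond(X)$ forces this process to stop.

### 3.3 Sampling Tree Metrics

**Proposition 3.6.** *Suppose that $X$ has an $\eta$-strand system with $\eta\le1/50$. Then some random dominating tree satisfies (1) with $A\lesssim\kappa^2\eta^{-1}\log(1/\eta)$. It can be sampled from the system in expected polynomial time.*

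The proof is in §A.3. An ordinary hierarchical partition incurs a cost at every scale. Our tree runs along strands and incurs a cost only when the strand changes. We group the scales at each point into *generations*, each with $O(\kappa\log(1/\eta))$ expected changes. Property (S) then lets us bias the partitions so that a change made $j$ generations above a pair of points affects that pair only with weight $(1+\eta/2)^{-j}$.

Combining Theorem 3.2 with (2) gives the consequence for transport.

**Corollary 3.7 (nearly optimal slicing).** *The trees sampled in Theorem 3.2 satisfy*
$$\mathcal W_{d,m}\le\mathbb E\,\mathcal W_{d_T,m}\le C\kappa^2D(X)\log(2D(X))\,\mathcal W_{d,m}$$
*simultaneously for all measures, masses and weights. No distribution over dominating trees achieves a factor below $D(X)$.*

The same inequalities hold for the cost $\mathrm{ET}_\lambda+\frac{b\lambda}2[\mu(X)+\nu(X)]$ of [17]. Indeed, this cost is $\min_m\mathcal W_{c,m}$ with weights $w_i+b\lambda/2$.

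## 4 Discussion and Related Work

**Obstructions.** Gupta, Newman, Rabinovich and Sinclair [13] proved the lower bound for diamond graphs, and Schlumprecht and Tresch [25] treated more general recursive graphs. Proposition 3.4 adapts this idea to thin and irregular diamonds. Gartland and Ostrovskii [11] prove related lower bounds for $L_1$ embeddings of transport spaces. The main point here is the converse, which to our knowledge is new even for subsets of the plane.

**Positive results.** Bounded distortion is known for outerplanar and $k$-outerplanar graphs [4, 13], for graphs of bounded pathwidth [19], and for snowflakes of compact spaces of finite Nagata dimension [10]. Instance-optimal sampling has been studied for hierarchically separated trees [20]. Those trees already need logarithmic distortion on a path, where $D=1$.

**Methods.** Diamonds and thick families of geodesics characterize failure of superreflexivity and of the Radon–Nikodým property in Banach spaces [14, 22]. Those results require uniform thickness, whereas our diamonds may be thin. Proposition 3.5 is modeled on the renorming arguments of Enflo and Pisier [8, 24], and its algorithm uses the ellipsoid method in the manner of [23]. Grouping scales around curves follows the corona decompositions of David and Semmes [7] and the peeling idea of Lee and Sidiropoulos [16]. Lemma A.3 is in the spirit of the characterizations of snowflakes in [26]. We also use the random partitions of [5] and consistent sampling as in [15].

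## 5 Examples

**Thin diamonds are necessary.** Let $E\subset\mathbb R$ be nonempty and without isolated points, and let $X=E\times[0,1]\subset\mathbb R^2$. Given a segment $\{u\}\times I$, choose $u'\in E$ with $0<|u-u'|\le\varepsilon|I|$. One side follows the segment. The other crosses by a bare step, follows $\{u'\}\times I$, and returns by a bare step. Divide both segments into steps shorter than $|u-u'|/8$, and repeat the construction on each of them.

After $k$ rounds, $S_k=|P|$ and $N_k\le k\varepsilon|P|$. For $\varepsilon<1/(2k^2)$ the diamond is $k$-perfect, so $D(X)=\infty$ however sparse $E$ is. The classical diamond graphs do not embed into Euclidean space with bounded distortion [21]. Excluding bi-Lipschitz copies of them would therefore not give a characterization.

**Some dependence on dimension is necessary.** Let $d=\sqrt{d_0}$ for any metric $d_0$. Consider a side of a diamond of size $1$, with bare length $N$ and children of total size $S$. The triangle inequality for $d_0$ and (D1) give $1\le N^2+S/4$, so $S+2N\ge2$. There is no $1$-perfect diamond, and §A.5 gives $\Diamond\le4$.

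Now let $d_0$ be the metric of a bounded-degree expander. A partition into sets of $d$-diameter at most $c\sqrt{\log n}$, with $c$ small, cuts a constant fraction of the edges. Bartal's argument [2] then gives $D=\Omega(\sqrt{\log n})$. Since $\kappa\le\log_2n$, the factor $\kappa^2$ in Theorem 3.2 cannot be replaced by $o(\sqrt\kappa)$.

## 6 Conclusion

In bounded doubling dimension, a single kind of geometric configuration governs the accuracy of tree slicing, and nearly optimal trees can be sampled in polynomial time. The guarantee concerns exact EPT on the sampled trees, not the regularized formula of [17]. The sampler is not designed for practical speed. We do not know whether the logarithm in Theorem 3.2 can be removed, or whether Corollary 3.3 extends to spaces of finite Nagata dimension.

# Supplementary

## A Detailed Proofs

### A.1 Proof for Proposition 3.4

Regard $T$ as a continuum with its length measure. Embed $X$ isometrically in $\ell_\infty^n$. Since $d\le d_T$, extending each coordinate [6] gives a $1$-Lipschitz map $\phi:T\to\ell_\infty^n$ that agrees with this embedding on $X$. Put
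$$U(P)=\{p\in T:\|\phi(p)-\phi(o(P))\|_\infty\le4|P|\}.$$
By (D1), $U(P')\subset U(P)$ for every child $P'$. By (D2), these sets are disjoint for children on different sides.

We define load functions on $T$ recursively. A bare step has the indicator of its tree path, and a step carrying $P'$ has $F_{P'}$. Let $F_1,F_2$ be the sums of these functions along the two sides, and set $F_P=(F_1+F_2)/2$. Then $\int F_P=\operatorname{vol}_T(P)$. The tree paths of the steps of a chain cover the tree path between its ends. By induction, $F_1,F_2\ge1$ on the tree path between the ends of $P$.

We prove by induction that $\int_{U(P)}F_P\ge\operatorname{cyc}(P)/2$. Let $J\subset U(P)$ be the segment of that tree path which starts at $o(P)$ and has length $|P|$. Let $U_i$ be the union of the sets $U(P')$ over the children on side $i$. Then
$$\int_{U(P)}F_i\ge\sum_{P'\text{ on side }i}\frac{\operatorname{cyc}(P')}2+\operatorname{length}(J\setminus U_i).$$
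Since $U_1\cap U_2=\emptyset$, the two lengths add up to at least $|P|$. Averaging over $i$ completes the induction. ∎

### A.2 Proof for Proposition 3.5

Set $\operatorname{val}(P)=\operatorname{vol}(P)-\operatorname{cyc}(P)/(2K)$. Call a symmetric function $v$ on pairs *admissible* if $d/2\le v\le d$ and every pair with $v(x,y)<d(x,y)$ forms the ends of a diamond with $\operatorname{val}\le v(x,y)$. The function $v=d$ is admissible. Given an admissible $v$, let $\rho$ be its shortest-path metric, so that $d/2\le\rho\le v\le d$.

Fix $s\ne t$ and write $\ell=\rho(s,t)$. A chain from $s$ to $t$ is *fine* if it lies in $B_\rho(s,2\ell)$ and its steps have length at most $\ell/8$. Its *excess* is $\operatorname{ex}(\gamma)=\operatorname{len}(\gamma)-\ell$.

**Extracting a strand.** Call a contiguous subchain *slack* if its length exceeds twice the distance between its ends. A step is *bad* if it lies in a slack subchain, and *good* otherwise.

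Shortcutting a slack subchain saves at least half its length. So step-disjoint slack subchains have total length at most $2\operatorname{ex}(\gamma)$. A minimal family of slack subchains covering the bad steps splits into two step-disjoint families, by taking alternate members. Hence the bad steps have total length at most $4\operatorname{ex}(\gamma)$.

Let $\Gamma(\gamma)$ be the sequence of first points of the good steps, or the single point $s$ if there are none. The subchain of $\gamma$ between two of these points contains a good step, so it is not slack. Thus $\Gamma(\gamma)$ is a strand.

For any strand $\Gamma$, define
$$G(\gamma,\Gamma)=5\operatorname{ex}(\gamma)+\sum_{e\in\gamma:\ \Gamma\text{ touches }e}\|e\|.$$

**Lemma A.1.** *Suppose that fine chains $\gamma,\gamma'$ from $s$ to $t$ violate the inequality*
$$G(\gamma,\Gamma(\gamma'))+G(\gamma',\Gamma(\gamma))\ge\frac{\ell}{2K}.\tag{3}$$
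*Then some diamond with ends $s,t$ has $\operatorname{val}\le(1-\frac1{4K})\ell$.*

*Proof.* In each chain, mark the bad steps and the steps touched by the strand of the other chain. If $M$ is the total marked length, the violation gives
$$M+\operatorname{ex}(\gamma)+\operatorname{ex}(\gamma')<\frac\ell{2K}.$$
Let $e\in\gamma$ and $e'\in\gamma'$ be unmarked, say with $\|e\|\ge\|e'\|$. Then $e'^-$ lies on $\Gamma(\gamma')$, which does not touch $e$. Hence
$$\rho(e^-,e'^-)>10(\|e\|+\|e'\|).\tag{4}$$

We build a diamond $P$ with base $s$ from the two chains. Leave every marked step bare. Replace every unmarked step $e$ by a chain of $v$-length $\|e\|$. On each step $f$ of this chain with $v(f)<d(f)$, place a diamond with $\operatorname{val}\le v(f)$. Leave its other steps bare.

The replacement of $e$ has $d$-length at most $2\|e\|$. So every child $P'$ arising from $e$ satisfies
$$|P'|\le2\|e\|\le|P|/4,\qquad d(e^-,o(P'))\le2\|e\|.$$
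Each side has $d$-length at most $2(\ell+\ell/2)\le3|P|$. This proves (D1). For children $P',P''$ arising from $e\in\gamma$ and $e'\in\gamma'$, inequality (4) gives
$$d(o(P'),o(P''))>8(\|e\|+\|e'\|)\ge4(|P'|+|P''|),$$
which is (D2). Finally, a marked step has $d(e)\le2\|e\|$, so
$$\operatorname{val}(P)\le\frac{\operatorname{len}(\gamma)+\operatorname{len}(\gamma')+M}2-\frac{|P|}{2K}\le\ell-\frac\ell{4K}.\qquad∎$$

**Changing the metric.** Start with $v=d$. Whenever (3) is violated for some $s,t$, decrease $v(s,t)$ by $d(s,t)/(8K)$ and recompute $\rho$. Before the update, $\ell\le v(s,t)$ and $\ell\ge d(s,t)/2$. So the diamond $P$ of Lemma A.1 has value at most the new $v(s,t)$.

If the new value is below $d(s,t)/2$, then $\operatorname{val}(P)<\operatorname{vol}(P)/2$. This means $\operatorname{cyc}(P)>K\operatorname{vol}(P)$, and we report $\Diamond(X)>K$. Otherwise $v$ remains admissible. The process stops after at most $4Kn^2$ updates. Therefore, if $K\ge\Diamond(X)$, we reach a metric for which (3) always holds.

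**Choosing the random strands.** If there is no fine chain from $s$ to $t$, let $\Gamma_{st}$ be the point $s$. Otherwise consider the finite zero-sum game on fine chains without repeated points, with payoff $G(\gamma,\Gamma(\gamma'))$ to the player who chooses $\gamma'$. By (3), this player earns at least $\ell/(4K)$ by playing an independent copy of the opponent's mixed strategy. The minimax theorem therefore gives a random strand with
$$\mathbb E\,G(\gamma,\Gamma_{st})\ge\frac{\ell}{5K}=10\eta\ell,\qquad\eta=\frac1{50K}.\tag{5}$$
This holds for every fine $\gamma$, since erasing loops can only decrease $G$.

A chain as in (S) is fine and has excess at most $\eta\ell$. By (5), its expected touched length is at least $5\eta\ell$. Steps touched with probability below $\eta$ contribute at most $2\eta\ell$. The other steps thus have total length at least $3\eta\ell$, which proves (S).

**Computation.** We use the following property of the ellipsoid method [12]. Given a separation oracle for an empty rational polytope, returning inequalities of polynomial bit length, the method makes polynomially many calls, and the inequalities returned already define an empty set.

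Let $\mathcal F$ be the polytope of unit $s$–$t$ flows, with values in $[0,1]$, on the steps allowed in fine chains. For $f\in\mathcal F$, put
$$G(f,\Gamma)=\sum_e f_e\|e\|\big(5+\mathbf 1[\Gamma\text{ touches }e]\big)-5\ell.$$
Given $f$, decompose it into at most $n^2$ simple paths and some cycles, and test (3) on all pairs of these paths. If a test fails, update $v$ and restart for all pairs $s,t$. Otherwise, averaging (3) shows that the strand $\Gamma$ of one of the paths has $G(f,\Gamma)\ge\ell/(4K)$. We return the violated inequality $G(\cdot,\Gamma)\le\ell/(5K)$.

Unless an update occurs, this yields polynomially many strands whose inequalities have no common solution in $\mathcal F$. Linear programming duality gives a distribution on these strands satisfying (5). As there are at most $4Kn^2$ updates, the total time is polynomial. ∎

### A.3 Proof for Proposition 3.6

Throughout this section, distances and balls refer to $\rho$. Put $\theta=\eta/2$. Choose powers of two $R_{\max}\ge\operatorname{diam}X$ and $R_{\min}<\frac1{10}\min_{x\ne y}\rho(x,y)$, each as close to its bound as possible. A *scale* is a power of two in $[R_{\min},R_{\max}]$.

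#### Step 1: Generations

We construct $\frac1{100}$-Lipschitz functions $h_j:X\to[0,\infty)$, starting with $h_0\equiv2R_{\max}$.

Given $h_j$, form a set $Z_j$ by scanning the points $x$ with $h_j(x)>0$. Add $x$ if no point already chosen lies within $\eta h_j(x)/20$ of it. Let $\sigma_j$ be the sum of the laws of $\Gamma_{st}$ over distinct $s,t\in Z_j$ with $\rho(s,t)\le3h_j(s)$. Define
$$m_j(x,r)=\sigma_j\{\Gamma:\rho(x,\Gamma)\le r\},\qquad q_j(x)=\min\{r\ge0:m_j(x,r)\ge\eta\},$$
and
$$h_{j+1}=\tfrac1{100}\min(h_j,q_j).$$
The function $q_j$ is $1$-Lipschitz or identically infinite. Hence $h_{j+1}$ is $\frac1{100}$-Lipschitz.

Suppose that $h=h_j(x)>0$. If a strand $\Gamma_{st}$ counted by $\sigma_j$ comes within $h$ of $x$, then $\rho(x,s)\le h+6h_j(s)$. The Lipschitz bound gives $s,t\in B(x,12h)$. On this ball $h_j\ge h/2$, so its points of $Z_j$ are $\eta h/40$-separated. Therefore
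$$m_j(x,h_j(x))\le(C/\eta)^{2\kappa}.\tag{6}$$

For $r>0$, define the *generation*
$$g(x,r)=\min\{j:h_j(x)<2r\}.$$
It is nonincreasing in $r$. If $h_j(x)<2r$ and $\rho(x,y)\le100r$, then $h_j(y)<3r$, so $h_{j+1}(y)<2r$. Thus
$$|g(x,r)-g(y,r)|\le1\qquad\text{whenever }\rho(x,y)\le100r.\tag{7}$$

#### Step 2: Chains gain length in each generation

**Lemma A.2.** *Let $x\ne y$ and $h_j(x)\le\rho(x,y)\le2h_j(x)$. Every chain $\gamma$ from $x$ to $y$ satisfies*
$$\operatorname{len}(\gamma)+\sum_{e\in\gamma:\ \|e\|>2h_{j+1}(e^-)}\|e\|\ \ge\ (1+\theta)\rho(x,y).$$

*Proof.* Write $h=h_j(x)$ and $\ell=\rho(x,y)$. We may assume $\operatorname{len}(\gamma)<(1+\theta)\ell$, and it suffices to show that the sum is at least $\theta\ell$. The chain lies in $B(x,3h)$, where $0.97h\le h_j\le1.03h$. A step longer than $h/10$ is therefore counted in the sum, and it contributes at least $\ell/20\ge\theta\ell$. So assume that all steps have length at most $h/10$.

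Choose $s,t\in Z_j$ with $\rho(s,x)+\rho(y,t)\le\eta h/9$, and extend $\gamma$ to a chain from $s$ to $t$. We have $(1-\eta/9)\ell\le\rho(s,t)\le3h_j(s)$. The extended chain has steps of length at most $\rho(s,t)/8$, and its length is at most
$$(1+\eta/2+\eta/9)\ell\le(1+\eta)\rho(s,t).$$
By (S), the steps of $\gamma$ that $\Gamma_{st}$ touches with probability at least $\eta$ have total length at least $3\eta\rho(s,t)-\eta h/9\ge\theta\ell$. Each such step has $q_j(e^-)\le20\|e\|$, so $h_{j+1}(e^-)\le\|e\|/5$. It is thus counted in the sum. ∎

For a step $e$, write $g(e)=g(e^-,\|e\|)$.

**Lemma A.3.** *For every $i\ge0$ and every chain $\gamma$ from $x$ to $y$,*
$$\rho(x,y)\le h_i(y)+5\sum_{e\in\gamma}(1+\theta)^{\,i-g(e)}\|e\|.$$

*Proof.* Call a step of $\gamma$ *$j$-big* if $g(e)\le j$, that is, if $\|e\|>h_j(e^-)/2$. Let $\beta_j$ be the total length of these steps. By downward induction we construct chains $\gamma_j$ from $x$ to $y$ with two properties:

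- every $j$-big step of $\gamma$ is a step of $\gamma_j$;
- every other step $e$ of $\gamma_j$ has $\|e\|\le2h_j(e^-)$.

For large $j$ all steps are $j$-big, and we take $\gamma_j=\gamma$.

Given $\gamma_{j+1}$, keep the $j$-big steps of $\gamma$. Every other step $e$ of $\gamma_{j+1}$ has $\|e\|\le h_j(e^-)/2$. Divide each maximal run of these other steps greedily. From the current point $u$, advance to the first point $u'$ with $\rho(u,u')\ge h_j(u)$, and call this piece a *window*. The bound on the last step gives $\rho(u,u')\le2h_j(u)$. The run may end with a *remainder*, whose ends satisfy $\rho(u,u')<h_j(u)$. Replace every window and remainder by a single step, or by nothing if its ends coincide. This defines $\gamma_j$.

Let $L_j=\operatorname{len}(\gamma_j)$, and let $W_j$ be the total length of the steps replacing windows. Inside a window, a step with $\|e\|>2h_{j+1}(e^-)$ must be a step of $\gamma$ that is $(j+1)$-big but not $j$-big. Apply Lemma A.2 to the windows and the triangle inequality to the remainders. This gives
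$$L_{j+1}+\beta_{j+1}-\beta_j\ge L_j+\theta W_j.$$

A remainder from $u$ to $u'$ has $\rho(u,u')\le\frac32h_j(u')$. Moreover, $u'$ is either $y$ or the first point of a $j$-big step. Hence $L_j\le W_j+4\beta_j+2h_j(y)$, and so
$$(1+\theta)L_j\le L_{j+1}+(\beta_{j+1}-\beta_j)+4\theta\beta_j+2\theta h_j(y).$$

Put $a_j=(1+\theta)^{i-j}$. Multiply by $a_{j+1}$ and sum over $j\ge i$. The lengths telescope, leaving
$$L_i\le\sum_{j\ge i}a_{j+1}\big[(\beta_{j+1}-\beta_j)+4\theta\beta_j+2\theta h_j(y)\big].$$
A step $e$ contributes at most $a_{g(e)}\|e\|$ through the first term. It contributes at most $4a_{g(e)}\|e\|$ through the second, because $\theta\sum_{j\ge k}a_{j+1}=a_k$. The third terms sum to at most $h_i(y)$, since $h_{j+1}\le h_j/100$. Finally, $L_i\ge\rho(x,y)$. ∎

#### Step 3: Biased partitions

**Lemma A.4.** *For every scale $R$ there is a random partition of $X$ into sets of diameter at most $10R$ with the following property. If $0<\ell=\rho(x,y)\le R$, then*
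$$\Pr[x,y\text{ are separated}]\lesssim\kappa\,\frac\ell R\,(1+\theta)^{g(x,R)-g(x,\ell)}.$$

*Proof.* Take a maximal $R$-separated set of centers. For a center $z$, define
$$f_z(y)=\frac5R\,\min_\gamma\sum_{e\in\gamma}(1+\theta)^{g(z,R)-g(e)}\|e\|,$$
where $\gamma$ runs over chains from a point of $B(z,R)$ to $y$. Then $f_z=0$ on $B(z,R)$. For $i=g(z,R)$ we have $h_i(y)\le2R+\rho(z,y)/100$. So Lemma A.3 gives $f_z\ge1$ outside $B(z,5R)$.

Order the centers uniformly at random, and choose an independent uniform $\tau\in(0,1)$. Assign each point to the first center $z$ for which $f_z<\tau$ at that point. Every point is assigned, and the cells have diameter at most $10R$.

Only the at most $C^\kappa$ centers in $B(x,6R)$ can capture $x$ or $y$. For these centers, appending one step to a chain and using (7) gives
$$|f_z(x)-f_z(y)|\lesssim\frac\ell R(1+\theta)^{g(x,R)-g(x,\ell)}.$$
List them as $z_1,z_2,\dots$ in increasing order of $\min(f_z(x),f_z(y))$. The center $z_k$ can be the first to capture one of $x,y$, and miss the other, only if $\tau$ lies between $f_{z_k}(x)$ and $f_{z_k}(y)$ and $z_k$ precedes $z_1,\dots,z_{k-1}$. This has probability at most $|f_{z_k}(x)-f_{z_k}(y)|/k$. The harmonic sum is $O(\kappa)$. ∎

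Sample these partitions at all scales below $R_{\max}$, and use $\{X\}$ at scale $R_{\max}$. The *clusters* of scale $r$ are the cells of the common refinement of the partitions of scales $R\ge r$. Write $Q_r(x)$ for the cluster containing $x$. Its *parent* is $Q_{2r}(x)$. Clusters of different scales are regarded as different, and those of scale $R_{\min}$ are singletons.

Summing Lemma A.4 over $R\ge r$, and using the monotonicity of $g$, gives
$$\Pr[Q_r(x)\ne Q_r(y)]\lesssim\kappa\,\frac\ell r\,(1+\theta)^{g(x,r)-g(x,\ell)}\qquad(r\ge\ell=\rho(x,y)>0).\tag{8}$$

#### Step 4: Assigning strands to clusters

For each $j$, give each strand $\Gamma$ in the support of $\sigma_j$ an exponential clock of rate $\sigma_j(\{\Gamma\})$. The clocks are independent of each other and of the partitions.

For a cluster $Q$ of scale $r$, choose a point $c_Q\in Q$ and put $j=g(c_Q,r)-1\ge0$. The *label* of $Q$ is the strand with the earliest clock among the strands of $\sigma_j$ within distance $r$ of $Q$. If there is no such strand, the label is the single point $c_Q$. Call $Q$ *new* if it is the root cluster or if its label differs from that of its parent.

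**Lemma A.5.** *There are events $\mathcal E(x,r)$, depending only on the clocks, such that $\mathcal E(x,r)$ holds whenever $Q_r(x)$ is new, and*
$$\sum_{r:\ g(x,r)=j+1}\Pr[\mathcal E(x,r)]\lesssim\kappa\log(1/\eta)\qquad\text{for all }x\in X,\ j\ge0.$$

*Proof.* The scales in the sum satisfy $h_{j+1}(x)<2r\le h_j(x)$. Call such a scale *regular* if
$$100\,h_{j+1}(x)\le r\le h_j(x)/22.$$
Only a bounded number are not regular. For those, let $\mathcal E(x,r)$ be the certain event.

Let $r$ be regular. Then $q_j(x)\le r$, so $m_j(x,r)\ge\eta$. Every $c\in B(x,20r)$ has $h_{j+1}(c)<2r$ and $h_j(c)\ge4r$. So both $Q_r(x)$ and its parent draw their labels from $\sigma_j$. Both candidate sets contain all strands of $\sigma_j$ within $r$ of $x$, and contain only strands within $22r$ of $x$.

Let $\mathcal E(x,r)$ be the event that the earliest strand of $\sigma_j$ within $22r$ of $x$ is not within $r$ of $x$. Outside this event the two labels agree. Moreover,
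$$\Pr[\mathcal E(x,r)]=1-\frac{m_j(x,r)}{m_j(x,22r)}\le\log\frac{m_j(x,22r)}{m_j(x,r)}.$$
The intervals $[r,22r]$ have overlap at most five. Hence the sum over regular scales is at most $5\log(m_j(x,h_j(x))/\eta)$, and (6) completes the proof. ∎

#### Step 5: The tree

For each new cluster, create a separate path that is a copy of its label. Every other cluster uses the same path as its parent. For each cluster $Q$ of scale $r$, choose a vertex $p_Q$ of its path that is a copy of a point within $r$ of $Q$. If $Q$ is new and has parent $Q'$, add an edge from $p_Q$ to $p_{Q'}$. The result is a tree $T$.

Give each edge twice the $\rho$-distance between the points represented by its ends. Identify $x\in X$ with $p_{Q_{R_{\min}}(x)}$, which is a copy of $x$. Since $2\rho\ge d$, the tree dominates $d$.

Labels are strands, so $d_T\le4\rho$ along each path. Also, $p_{Q_r(x)}$ represents a point within $11r$ of $x$. It follows that $d_T(p_{Q_r(x)},p_{Q_{2r}(x)})\lesssim r$, whether or not $Q_r(x)$ is new. Summing over smaller scales gives
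$$d_T(x,p_{Q_r(x)})\lesssim r.\tag{9}$$

Fix $x\ne y$ and put $\ell=\rho(x,y)$. Let $R$ be the largest scale at which their clusters differ. Let $r_x$ be the largest scale $r\le R$ for which $Q_r(x)$ is new, and put $\hat x=p_{Q_{2r_x}(x)}$. If there is no such scale, put $r_x=0$ and $\hat x=x$. Define $r_y$ and $\hat y$ in the same way.

Both $\hat x$ and $\hat y$ lie on the path of the common cluster $Q_{2R}(x)$. By (9),
$$d_T(x,y)\le d_T(x,\hat x)+4\rho(\hat x,\hat y)+d_T(\hat y,y)\lesssim\ell+r_x+r_y.$$
Furthermore,
$$r_x\le\ell+\sum_{r\ge\ell}r\,\mathbf 1[\mathcal E(x,r)]\,\mathbf 1[Q_r(x)\ne Q_r(y)].$$
The two indicators are independent. Apply (8), group the scales by generation, and use Lemma A.5:
$$\mathbb E\,r_x\lesssim\ell+\kappa\ell\sum_{r\ge\ell}\Pr[\mathcal E(x,r)]\,(1+\theta)^{g(x,r)-g(x,\ell)}\lesssim\kappa^2\log(1/\eta)\,\ell\sum_{k\ge0}(1+\theta)^{-k}.$$
The last sum is $O(1/\eta)$, and the same bound holds for $r_y$. Since $\ell\le d(x,y)$, this proves the distortion bound.

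Finally, only $O(\log(R_{\max}/R_{\min}))$ scales and generations are used. The functions $f_z$ are shortest-path distances. Of the clocks we need only their order, which is obtained by weighted sampling without replacement. Of each threshold $\tau$ we need only its position among finitely many rationals. So the tree can be sampled in expected polynomial time. ∎

### A.4 Proof for Theorem 3.2

If (1) holds, Proposition 3.4 gives
$$\operatorname{cyc}(P)/2\le\mathbb E\operatorname{vol}_T(P)\le A\operatorname{vol}(P)$$
for every diamond $P$. Thus $\Diamond(X)\le2D(X)$. A minimum spanning tree has distortion at most $n$, so in particular $\Diamond(X)\le2n$.

For the upper bound, apply Proposition 3.5 with $K=\lceil\Diamond(X)\rceil$, and then Proposition 3.6. For the algorithm, try $K=1,2,4,\dots$ until a strand system is returned. This happens at some $K\le2\Diamond(X)\le4n$, and Proposition 3.6 then gives the stated distortion and running time. ∎

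### A.5 Proof for Corollary 3.3

By the triangle inequality, $S_i(P)+N_i(P)$ is nondecreasing in $i$, and it equals $|P|$ for $i=0$.

Suppose that $P$ is $k$-perfect. Then $N_k<|P|/k$, so $S_i\ge(1-1/k)|P|$ for all $i\le k$. Turn the diamonds of depth $k$ into bare steps. The resulting diamond has volume $S_k+N_k\le2|P|$ and cycle content $\sum_{i<k}S_i\ge(k-1)|P|$. Theorem 3.2 gives $D(X)\ge(k-1)/4$.

Now suppose that no diamond is $k$-perfect, and put $A=k(k+1)$. We prove by induction on the structure of $P$ that
$$\operatorname{cyc}(P)\le A\big(2\operatorname{vol}(P)-|P|\big).$$
Let $H=S_k+2N_k$. Since $H\ge(1+1/k)|P|$, we have $kH\le A(H-|P|)$. Also $S_i\le H$ for $i<k$, and
$$\operatorname{vol}(P)=N_k+2^{-k}\sum_{P'\text{ of depth }k}\operatorname{vol}(P').$$
Applying the induction hypothesis to the diamonds of depth $k$, if there are any, gives
$$\operatorname{cyc}(P)=\sum_{i<k}S_i+2^{-k}\sum_{P'\text{ of depth }k}\operatorname{cyc}(P')\le kH+A\big(2\operatorname{vol}(P)-H\big)\le A\big(2\operatorname{vol}(P)-|P|\big).$$
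Hence $\Diamond(X)\le2k(k+1)$. Every finite subset of $X$ has doubling dimension at most $2\kappa$, so Theorem 3.2 gives $D(X)\lesssim\kappa^2k^2\log(2k)$. ∎
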